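\documentclass[10pt,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\sz}[1]{\langle #1\rangle}

\title{Flows as Integrals: Regular Integration Terms Capture $\TC$ but Do Not Solve the General Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study explicit terms for describing flows in $\delta$-complete analysis. They are built from rational arithmetic and nested definite integrals over $[0,1]$, with denominators bounded away from zero. When a word of length $n$ is supplied as a trigonometric signal and $\delta=2^{-\mathrm{poly}(n)}$, the signs of fixed terms decide exactly the languages in uniform $\TC$. Without a signal, the exact values of terms include every real number whose binary digits are computable in linear time, and the sum of $2^{-p}$ over the primes. Yet integrals cannot replace differential equations. We prove, with no complexity assumption, that no single formula solves $\dot v=u(t)-v^2$, $v(0)=0$, for an open set of polynomial inputs $u$. This holds even if the formula may use arbitrary holomorphic functions, provided that its integrands are nonsingular on their closed domains of integration.
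\end{abstract}

\section{Introduction}

A verification procedure for hybrid systems sees a flow only through the term that describes it. Gao, Kong, Chen and Clarke~\cite{GKCC} reduce bounded reachability to the $\delta$-decision problem~\cite{GAC}: report either that a bounded sentence over the reals is false, or that it holds once its atoms are relaxed by $\delta$. Their complexity theorem treats the terms as oracles. In their running example, a ball with quadratic air drag, the flow is displayed as an integral over time. The unknown velocity occurs under the integral sign, so the notation stands for the solution of a differential equation. This raises two questions about the language of the framework. What can be expressed by integrals that are really explicit? Could such integrals describe flows in general?

The classical theory of quadratures settles neither question, because it admits only antiderivatives. Definite integrals with parameters are stronger. For instance, the Bessel function $J_0(x)=\int_0^1\cos(x\sin\pi s)\,ds$ is not Liouvillian. We consider {\em integration terms}, which are built from rational constants and an input signal $u$ by arithmetic and integration over $[0,1]$. We always require them to be {\em regular}, meaning that denominators stay away from zero. We prove the following.
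\begin{itemize}
\item {\sf Decisions} (Theorem~\ref{thm:tc}). Encode a word of length $n$ as a trigonometric polynomial. A language is decided by the sign of one regular term, with margin $2^{-\mathrm{poly}(n)}$, if and only if it lies in DLOGTIME-uniform $\TC$.
\item {\sf Values} (Theorem~\ref{thm:values}). Let $S\subseteq\N$ be decidable in linear time on binary inputs, or be the set of primes. Then $\sum_{n\in S}x^n$ is a regular term on every disc $|x|\le r<1$. In particular, one finite expression in $+,\times,\div$ and $\int_0^1$ equals $\sum_{p\text{ prime}}2^{-p}$ exactly.
\item {\sf Flows} (Theorem~\ref{thm:riccati}). No single regular formula solves $\dot v=u(t)-v^2$, $v(0)=0$, for all polynomials $u$ near a given one. This is the equation of a ball with air drag under a varying force. The result is unconditional, and allows arbitrary holomorphic functions and complex values of $u$ in the formula.
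\end{itemize}
The second result explains why the third needs a nonclassical method. Terms can have natural boundaries and need not satisfy any algebraic differential equation, as $\sum_j x^{2^j}$ shows. What limits them is that a fixed term behaves like a circuit of constant depth, while a flow multiplies a long sequence of matrices.

Section~\ref{sec:terms} defines the terms and builds arithmetic on their Taylor coefficients. Section~\ref{sec:dec} proves the first two results and Section~\ref{sec:flows} the third. Section~\ref{sec:ex} draws consequences for the choice of $\delta$ and for guard crossings. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss limitations and conclude.

\paragraph{Related Work.}
Kawamura~\cite{Kaw} and Kawamura, Ota, R\"osnick and Ziegler~\cite{KORZ} prove hardness of differential equations whose right-hand sides are given by polynomial-time programs. Continuous systems characterize $\mathsf P$~\cite{BGP} and $\mathsf{PSPACE}$~\cite{BB}, using trajectories whose length grows with the input. Counting classes have been characterized by discrete differential equations~\cite{AS}. Here both the term and its domains of integration are fixed. Our upper bound is a routine use of arithmetic in $\TC$~\cite{HAB}, in the spirit of~\cite{Jer}. The content of Theorem~\ref{thm:tc} is the converse, in which counting is simulated by interpolation as in~\cite{AAD}.

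Integrals of rational functions are periods~\cite{KZ}, for which upper bounds on complexity were proved in~\cite{Yos,TZ}. Our terms may also divide by integrals. Imposing equations on exponents by integrating over circles is the classical device behind Hadamard products and the circle method.

Liouville~\cite{Lio} proved that Riccati equations are in general not solvable by antiderivatives; see~\cite{Kho} for later developments. We know of no earlier impossibility theorem that allows nested definite integrals. Our proof takes its rank measure, its hard polynomial and its induction from the circuit lower bound of Limaye, Srinivasan and Tavenas~\cite{LST}, which builds on~\cite{NW}. The simulation of formulas by matrix products is due to Ben-Or and Cleve~\cite{BC}, and for $2\times2$ matrices to Bringmann, Ikenmeyer and Zuiddam~\cite{BIZ}. We prove the versions that we need, and transfer them to analysis.

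\section{Integration Terms}\label{sec:terms}

\subsection{Syntax and Regularity}

\begin{definition}[Integration Terms]
Let $x$ range over real variables and $r$ over $\Q$, and let $u$ be a unary function symbol. Terms are given by
\[
\tau := x \mid r \mid \tau+\tau \mid \tau\cdot\tau \mid 1/\tau \mid u(\tau) \mid \int_0^1\tau\,dx .
\]
A term is {\em pure} if $u$ does not occur in it, and {\em closed} if it has no free variables.
\end{definition}
Variable limits are available through $\int_0^tf(s)\,ds=t\int_0^1f(ts)\,ds$.

\begin{definition}[Signals and Regularity]
For a nonempty word $w\in\{0,1\}^n$ let
\[
u_w(s)=\sum_{j=1}^n(2w_j-1)\,2^{-j}\cos 2\pi js ,
\]
and let $\tau[w]$ be the value of $\tau$ at $u=u_w$. A term is {\em regular} on a compact set $K$ if its denominators are bounded away from zero, uniformly over all $w$, all values of the free variables in $K$, and all values of the bound variables in $[0,1]$.
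\end{definition}
All subterms of a regular term are bounded uniformly in $w$. Substituting regular terms with values in $K$ preserves regularity.

We treat a complex variable as a pair of real variables, and a complex term as a pair of terms. The number $\pi=\int_0^14\,ds/(1+s^2)$ is a term. So is the mean of a term over the unit circle, which we write as
\[
\oint f(\zeta)=\frac4\pi\int_0^1 f\Big(\Big(\frac{1+is}{1-is}\Big)^4\Big)\frac{ds}{1+s^2}.
\]
The same sign denotes the mean over a torus. We write $[\varphi]$ for the truth value of $\varphi$ in $\{0,1\}$, and $|k|$ for the sum of the entries of $k\in\N^r$.

\subsection{Coefficient Arrays}

\begin{definition}[Representable Arrays]
An {\em array} is a function $a:\N^r\to\R$, which may depend on $w$. Its series is $F_a(x)=\sum_ka(k)x^k$. The array and its series are {\em representable}, with rational radius $\rho>0$, if on the complex polydisc $|x_j|\le\rho$ the series converges absolutely and is given by a regular term. They are {\em global} if this holds for every $\rho<1$.
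\end{definition}
All constructions below give pure terms when they start from pure terms.

\begin{lemma}\label{lem:closure}
Both the representable and the global arrays contain the indicators of linear equations and inequalities with integer coefficients, and are closed under:
\begin{enumerate}
\item rational linear combinations and pointwise products;
\item {\em dominated sums} $\sum_ya(k,y)$, where for some integer $C\ge1$ we have $a(k,y)=0$ unless $y\le C(|k|+1)$;
\item substitution of affine forms with coefficients in $\N$ for the indices.
\end{enumerate}
Representable series are also closed under multiplication, and under substitution of representable series without constant term.
\end{lemma}
\begin{proof}
Linear combinations and products of series are immediate. So is substitution of series, since a bounded holomorphic function that vanishes at $0$ is uniformly small on a small polydisc.

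Let $a$ and $b$ have radius $\rho<1$. With componentwise operations,
\begin{equation}\label{eq:had}
F_{ab}(x)=\oint F_a(\rho\zeta)\,F_b\big(x/(\rho\zeta)\big)\qquad(|x_j|\le\rho^2).
\end{equation}
For a dominated sum put $\xi=\rho\zeta$. The series of $\sum_ya(k,y)$ is
\[
\oint\frac{F_a(x,\xi)-\xi^{-C-1}F_a(\xi^{-C}x,\xi)}{1-\xi^{-1}}\qquad(|x_j|\le\rho^{C+1}).
\]
Indeed, a monomial $x^k\xi^y$ of $F_a$ contributes $x^k\sum_{j=0}^{C(|k|+1)}\xi^{y-j}$, whose mean is $x^k$. In both cases the new radius tends to $1$ with $\rho$.

Adding an unused index multiplies the series by $(1-x)^{-1}$. Let $\ell(k)=\ell_0+\sum\ell_jk_j$ have coefficients in $\N$. The array $[y=\ell(k)]$ has the series $z^{\ell_0}\prod_j(1-x_jz^{\ell_j})^{-1}$, so it is global. The remaining claims follow from the dominated sums
\[
[\ell=\ell']=\sum_y[y=\ell][y=\ell'],\quad
[\ell\le\ell']=\sum_y[\ell+y=\ell'],\quad
a(\ell)=\sum_ya(y)[y=\ell].\ \ \qed
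\]
\end{proof}

\begin{lemma}\label{lem:inverse}
If $A(z)=\alpha z+O(z^2)$ with $\alpha\ne0$ is representable by a pure term, then so is its compositional inverse. The function $\exp$ is a regular term on every disc.
\end{lemma}
\begin{proof}
The array $1/(n+1)$ has the series $\int_0^1ds/(1-sz)$. The series $A(z)/z$ is representable by a shift of the index, and hence so is $\Phi=z/A$. Let $\gamma(n,j)$ be the coefficient of $t^nz^j$ in $1/(1-t\Phi(z))$. By Lagrange inversion, the inverse of $A$ is
\[
z\sum_{n\ge0}\frac{\gamma(n+1,n)}{n+1}\,z^n ,
\]
which is representable by Lemma~\ref{lem:closure}. Taking $A=\log(1+z)=\int_0^1z\,ds/(1+sz)$ gives $e^z$ near $0$. For larger discs use $e^z=(e^{z/K})^K$.\qed
\end{proof}

\subsection{Multiplication of Indices}

So far the indices obey only linear constraints. Multiplication comes from elliptic integrals, through two classical identities.

First, for $0<m<1$ let $K=\int_0^{\pi/2}(1-m\sin^2\phi)^{-1/2}d\phi$, and let $q=q(m)$ be the nome. The nome is holomorphic near $m=0$, with $q=m/16+O(m^2)$~\cite[19.5.5]{DLMF}. If $2KV=\int_0^{\pi s}(1-m\sin^2\phi)^{-1/2}d\phi$, then the Fourier series of Jacobi's function $\mathrm{dn}$~\cite[22.11.3]{DLMF} gives
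\begin{equation}\label{eq:dn}
\frac{ds}{dV}=\frac{2K}{\pi}\,\mathrm{dn}(2KV)=1+4\sum_{n\ge1}\frac{q^n}{1+q^{2n}}\cos2\pi nV .
\end{equation}

Second, write $(x;q)=\prod_{j\ge0}(1-xq^j)$. For $|q|<|x|,|y|<1$ we have Kronecker's identity, a case of Ramanujan's ${}_1\psi_1$ sum~\cite[(5.2.1)]{GR}:
\begin{equation}\label{eq:kron}
\sum_{a,b\ge0}x^ay^bq^{ab}-\sum_{a,b\ge1}x^{-a}y^{-b}q^{ab}
=\frac{(q;q)^2\,(xy;q)\,(q/xy;q)}{(x;q)\,(q/x;q)\,(y;q)\,(q/y;q)} .
\end{equation}

\begin{lemma}\label{lem:mult}
The array $[c=ab]$ is global.
\end{lemma}
\begin{proof}
Put
\[
D(s,m)=\exp\big(-\tfrac12\log(1-m\sin^2\pi s)\big),\qquad
V(s,m)=\frac{s\int_0^1D(st,m)\,dt}{\int_0^1D(t,m)\,dt}.
\]
By Lemma~\ref{lem:inverse} these are regular terms for $s\in[0,1]$ and small complex $m$. By~\eqref{eq:dn} and the identity theorem, for small $x$ and $m$,
\[
\int_0^1\frac{ds}{1-x\,e^{2\pi iV(s,m)}}=\sum_{n\ge0}\frac{2q^n}{1+q^{2n}}\,x^n .
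\]
The coefficient of $x$ is the term $A(m)=\int_0^1e^{2\pi iV}ds=m/8+O(m^2)$. Substituting $m=A^{-1}(2q/(1+q^2))$ shows that
\[
1+2\sum_{n\ge1,\ j\ge0}(-1)^jx^nq^{n(2j+1)}
\]
is representable in the variables $x,q$. If $\lambda$ is its array, then $\lambda(n,n+2j)^2/4=[n\text{ divides }j]$ for $n\ge1$. Hence
\[
(x;q)=\exp\Big(-\sum_{n\ge1,\ j\ge0}\frac{[n\text{ divides }j]}{n}\,x^nq^j\Big)
\]
is representable. Now put $q=xyz$ in~\eqref{eq:kron}. The right side becomes a representable series in $x,y,z$, with array $\kappa$, say. The left side becomes
\[
\sum_{a,b\ge0}x^{ab+a}y^{ab+b}z^{ab}-\sum_{a,b\ge1}x^{ab-a}y^{ab-b}z^{ab}.
\]
Thus $[c=ab]=\kappa(c+a,c+b,c)$ is representable. Its series $F$ satisfies
\[
F(x,y,z)=\sum_{0\le i,j<s}x^iy^jz^{ij}\,F\big(x^sz^{sj},\,y^sz^{si},\,z^{s^2}\big).
\]
On any polydisc of radius less than $1$, the arguments on the right are small once $s$ is large. So the array is global.\qed
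\end{proof}

\begin{corollary}\label{cor:poly}
Consider finitely many equations and inequalities between polynomials in $\N[k]$. Suppose that, on their solution set, every divisor of a monomial that occurs in them is $O(|k|+1)$. Then the indicator of the solution set is global.
\end{corollary}
\begin{proof}
Introduce an index for each such divisor. The system becomes a product of linear constraints and arrays $[c=ab]$. The new indices are uniquely determined, and dominated sums remove them.\qed
\end{proof}

\section{$\delta$-Decisions for Integration Terms}\label{sec:dec}

\subsection{Encoding Counting Quantifiers}

A sum counts witnesses, but it returns the count as a coefficient. To nest quantifiers we must turn that coefficient back into an index. This is possible at the price of a polynomial loss in precision, which we record in an extra index.

\begin{definition}[Cost]
Let $\sz k=|k|+2$ and let $c\ge1$ be an integer. An array $f$ {\em has cost $c$} if the padded array
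\[
\tilde f(k,N)=f(k)\,[N\ge\sz k^c]
\]
is representable. It has {\em finite cost} if it has cost $c$ for some $c$.
\end{definition}
By Corollary~\ref{cor:poly}, the array $[N\ge\sz k^c]$ is global. So representable arrays have cost $1$, and cost $c$ implies every larger cost. It matters later that the bounds in the next lemma do not depend on the number of indices.

\begin{lemma}\label{lem:cost}
Let $f$ and $g$ have cost $c$. Let $P,P_1,\dots,P_r\in\N[k]$ have degree at most $e$, where $e\ge1$.
\begin{enumerate}
\item The product $fg$ and rational linear combinations of $f$ and $g$ have cost $c$.
\item The arrays $f(P_1(k),\dots,P_r(k))$ and $\sum_{y\le P(k)}f(k,y)$ have cost $ce$.
\item The array $(k,m)\mapsto f(k)^m$ has cost $3c$.
\item If always $f(k)\in\{0,1,\dots,P(k)\}$, then $(k,j)\mapsto[f(k)=j]$ has cost $3ce$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:closure}. For Part 2, choose an integer $C$ with $\sz{P_1(k),\dots,P_r(k)}^c\le C\sz k^{ce}$. The padded substitution is the dominated sum
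\[
\sum_y\tilde f(y,CN)\,\big[y=(P_1(k),\dots,P_r(k))\ \wedge\ N\ge\sz k^{ce}\big],
\]
and Corollary~\ref{cor:poly} applies to the bracket. For the bounded sum use $\tilde f(k,y,CN)$ and the constraint $y\le P(k)$ in the same way.

For Part 3, suppose first that $f$ is representable. Write $\|k\|^2=\sum k_j^2$. By Corollary~\ref{cor:poly},
\[
G(x,z)=\sum_kf(k)\,x^kz^{\|k\|^2}
\]
is representable. Let $\gamma(m,K,Z)$ be the coefficient of $t^mx^Kz^Z$ in $1/(1-tG)$. It is the sum of $f(k^1)\cdots f(k^m)$ over all tuples with $\sum k^i=K$ and $\sum\|k^i\|^2=Z$. If $K=mk$ and $Z=m\|k\|^2$, these conditions give $\sum\|k^i-k\|^2=0$. Therefore
\[
f(k)^m=\gamma\big(m,\ mk,\ m\|k\|^2\big),
\]
which has cost $3$ by Part 2. In general, apply this to $\tilde f$ and substitute $N=\sz k^c$.

For Part 4, write $\binom ym=\sum_{i\le m}\st(m,i)\,y^i$. The array $\st$ has the series $\exp(y\log(1+x))$. The array $(-1)^{m-j}\binom mj$ has the series $1/(1-x(y-1))$. So both are representable. Binomial inversion gives
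\[
[f(k)=j]=\sum_{m\le P(k)}(-1)^{m-j}\binom mj\sum_{i\le m}\st(m,i)\,f(k)^i ,
\]
and Parts 1--3 apply.\qed
\end{proof}

Throughout, {\em linear time} refers to deterministic multitape Turing machines with binary input.

\begin{corollary}\label{cor:lin}
The indicator of a relation decidable in linear time has finite cost.
\end{corollary}
\begin{proof}
Such a relation is definable in $(\N,+,\times,\le)$ with bounded quantifiers~\cite[Ch.~V]{HP}. Atomic formulas and connectives are covered by Parts 1 and 2 of Lemma~\ref{lem:cost}. For a quantifier, count the witnesses by Part 2 and test the count by Part 4.\qed
\end{proof}

\begin{lemma}\label{lem:damp}
Let $f(n,i)$ have finite cost and vanish for $i>n$. There is $p\in\N[n]$ of degree at least $2$ such that $\sum_{n,i}f(n,i)\,2^{-p(n)}x^i$ is a regular term on $|x|\le1$.
\end{lemma}
\begin{proof}
Let $f$ have cost $c\ge2$. The array
\[
b(n,i,N)=\tilde f(n,i,N+n+i)\,[N+n+i=(2n+2)^c]
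\]
is representable. For a large integer $s$, the term $F_b(2^{-s},2^{-s}x,2^{-s})$ is the required sum with $p(n)=s(2n+2)^c$.\qed
\end{proof}

\subsection{Capturing $\TC$}

By $\TC$ we mean DLOGTIME-uniform threshold circuits of constant depth and polynomial size. A language is in $\TC$ if and only if it is defined by a first-order sentence over word positions, with order, the $\mathrm{BIT}$ predicate and majority quantifiers~\cite{BIS}. The upper bound rests on the next lemma, whose proof is deferred to the appendix.

\begin{lemma}\label{lem:eval}
For every closed regular term $\tau$, some $\TC$ function maps $(w,1^N)$ to a rational number within $2^{-N}$ of $\tau[w]$.
\end{lemma}

\begin{theorem}[Decisions]\label{thm:tc}
A set $L$ of nonempty words is in $\TC$ if and only if there are a closed regular term $\tau$ and a polynomial $p$ such that
\begin{itemize}
\item $\tau[w]\ge2^{-p(|w|)}$ for $w\in L$;
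\item $\tau[w]\le-2^{-p(|w|)}$ for $w\notin L$.
\end{itemize}
\end{theorem}
For such a term and $\delta=2^{-p(|w|)-1}$, the $\delta$-decision of $\tau\ge0$ has only one correct answer, and this answer tells whether $w\in L$.

\begin{proof}
Given $\tau$ and $p$, use Lemma~\ref{lem:eval} with $N=p(|w|)+1$.

Conversely, let a sentence $\varphi$ with majority quantifiers define $L$. Put $\sigma(j)=2w_j-1$ for $1\le j\le|w|$, and $\sigma(j)=0$ otherwise. This array is representable, because
\[
F_\sigma(x)=2\int_0^1\frac{u_w(s)\,ds}{1-2x\,e^{2\pi is}}\qquad(|x|\le1/4).
\]
For a subformula $\psi(y)$ of $\varphi$, let $\chi_\psi(n,y)$ be its truth value when the quantifiers range over $1,\dots,n$ and the letter predicate is $(\sigma^2+\sigma)/2$.

Each $\chi_\psi$ has finite cost, by induction on $\psi$. Order and $\mathrm{BIT}$ are covered by Corollary~\ref{cor:lin}, and connectives by Lemma~\ref{lem:cost}(1). For a quantifier, let $h$ be the number of witnesses. By Parts 2 and 4 of that lemma, both $[h=0]$ and $\sum_{j\le n}[2j>n][h=j]$ have finite cost.

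Finally, $[n=|w|]=\sigma(n)^2(1-\sigma(n+1)^2)$. Apply Lemma~\ref{lem:damp} to
\[
f(n,i)=[i=0]\,[n=|w|]\,(2\chi_\varphi(n)-1).
\]
At $x=0$ we obtain a closed term with value $\pm2^{-p(|w|)}$ and the correct sign.\qed
\end{proof}

\subsection{Exact Values}

The factor $2^{-p(n)}$ can be avoided when a computation needs only a few short blocks of the digits of $n$ at a time.

\begin{theorem}[Values]\label{thm:values}
Let $S\subseteq\N$ be decidable in linear time, or be the set of primes. For every $r<1$, the function $\sum_{n\in S}x^n$ is given by a pure term that is regular on $|x|\le r$. In particular, $\sum_{n\in S}2^{-n}$ is the value of a closed pure regular term.
\end{theorem}
\begin{proof}
We may assume that $0\notin S$. For a fixed $s\ge1$ and $d=(d_0,\dots,d_{s-1})$, define
\[
\chi_s(B,d)=\Big[B\ge2\text{ is a power of two},\ \text{all }d_i<B,\ \textstyle\sum_id_iB^i\in S\Big].
\]
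We first show that $\chi_s$ has a cost $c$ that is independent of $s$. For the first two conditions this follows from Corollary~\ref{cor:lin} and Lemma~\ref{lem:closure}.

\smallskip\noindent{\em Linear-time sets.}
Let $B=2^\beta$. Take a machine for $S$ that ignores leading zeros and idles after halting. On inputs of length $s\beta$ it halts within $Ks\beta$ steps, for a constant $K$. Split its tapes into binary tracks, and cut the reachable part of each track into blocks of length $\beta$. A configuration then consists of $O(s)$ numbers of size $O_s(B)$: the state, the block contents, and a block number and offset for each head. The initial configuration is given by linear equations in $B$ and $d$.

During $\beta$ steps each head stays within three adjacent blocks. The effect of these steps on the blocks, the heads and the state is a relation among $B$ and a fixed number of indices. This relation does not depend on $s$ and is decidable in linear time. So it has some cost $c$. The $\beta$-step relation on whole configurations is a Boolean combination of its instances and of linear constraints. Acceptance is the sum, over all sequences of $Ks+1$ configurations, of the product of these relations and the initial and final conditions. At most one summand is nonzero. The product has a fixed number of factors and all sums have linear bounds, so the cost remains $c$.

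\smallskip\noindent{\em Primes.}
For digit vectors $a$ and $b$, the equation $\sum a_iB^i\cdot\sum b_iB^i=\sum d_iB^i$ holds exactly when there are carries $\kappa_l\le sB$ with $\kappa_0=\kappa_{2s}=0$ and
\[
\sum_{i+j=l}a_ib_j+\kappa_l=d_l+B\kappa_{l+1}\qquad(0\le l<2s).
\]
Here $d_l=0$ for $l\ge s$, and the carries are unique. These equations have degree $2$. Hence the number of divisors of $\sum d_iB^i$ has cost $2$; we set it to $0$ unless $d$ is a nonzero digit vector. The number of divisors of $n$ is $O_s(n^{1/s})$, which is $O_s(B)$. By Lemma~\ref{lem:cost}(4), the test that it equals $2$ has cost $6$.

\smallskip\noindent{\em Assembling the digits.}
Choose $s>c$. Write $l=(B,d,N)$, and let the padded array $\tilde\chi_s(l)$ have radius $\rho$. Let $\Lambda(n,l)$ be the indicator of
\[
d_i<B\ \ (i<s),\qquad n=\textstyle\sum_i d_iB^i,\qquad B^s\le2^sn,\qquad N=\sz{B,d}^c .
\]
It is global by Corollary~\ref{cor:poly}. On its support $|l|=O(n^{c/s})$. So for any integer $K$, all but finitely many points of the support satisfy $n\ge K|l|$. The array $\Lambda'(n,l)=\Lambda(n+K|l|,l)$ is also global, and
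\[
F_\Lambda(x,y)=F_{\Lambda'}(x,x^Ky)+\text{a polynomial}.
\]
Choose $K$ with $r^K<\rho$. Then $F_\Lambda$ is a regular term for $|x|\le r$ and $|y_j|\le1/\rho$. Every $n\ge1$ has exactly one power of two $B\ge2$ with $(B/2)^s\le n<B^s$. Therefore
\[
\oint F_\Lambda\big(x,1/(\rho\zeta)\big)\,F_{\tilde\chi_s}(\rho\zeta)
=\sum_{n,l}\Lambda(n,l)\,\tilde\chi_s(l)\,x^n=\sum_{n\in S}x^n.\quad\qed
\]
\end{proof}

\section{Flows That Cannot Be Written as Integrals}\label{sec:flows}

\subsection{Quadrature Formulas}

For the negative result we enlarge the language. Fix a bounded open set $\Omega\subset\CC$ that contains $[0,1]$. Let $\mathcal H$ be the space of bounded holomorphic functions on $\Omega$, with the supremum norm.

\begin{definition}[Quadrature Formulas]
Let the variables $s$ range over $[0,1]$. Let $g$ range over all holomorphic functions on open subsets of $\CC^p$, for $p\ge0$. Quadrature formulas are given by
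\[
\tau := s\mid g(\tau_1,\dots,\tau_p)\mid u(\tau)\mid\int_0^1\tau\,ds .
\]
A formula is {\em regular at} $u_0\in\mathcal H$ if, for $u=u_0$ and all values of the variables, each argument lies in the domain of its function symbol. We write $\tau[u]$ for its value.
\end{definition}
This covers arithmetic, arbitrary constants, and special functions away from their singularities. It also covers contour integrals along piecewise analytic paths, and hence derivatives of $u$. The functions $g$ need not be computable.

\begin{example}
With linear drag, the equation $\dot v=u(t)-v$, $v(0)=0$, is solved by the formula $t\int_0^1e^{t(s-1)}u(ts)\,ds$.
\end{example}

Let $\tau_N$ be obtained from $\tau$ by replacing every integral with the $N$-point Gauss--Legendre rule.

\begin{lemma}\label{lem:disc}
Let $\tau$ be closed and regular at $u_0$. There are a ball $\mathcal B\subset\mathcal H$ around $u_0$ and constants $C,c>0$ such that, for large $N$, both $\tau$ and $\tau_N$ are holomorphic on $\mathcal B$ and $|\tau_N-\tau|\le Ce^{-cN}$ there.
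\end{lemma}
\begin{proof}
We prove this, together with boundedness, for every subformula. Its free variables range over a complex neighbourhood of $[0,1]$. The neighbourhood and the ball shrink finitely many times.

Consider $g(\tau_1,\dots,\tau_p)$ or $u(\tau_1)$. By regularity, compactness and Cauchy estimates, we can shrink until the arguments and a small neighbourhood of them lie in a compact part of the domain. There $g$ and all $u\in\mathcal B$ are uniformly Lipschitz, so the estimate is preserved.

For an integral, the Gauss rule has nodes in $[0,1]$ and positive weights of sum $1$. Its error is exponentially small, uniformly on bounded families of functions holomorphic in a fixed neighbourhood of $[0,1]$. Add this error to that of the integrand.\qed
\end{proof}

\subsection{A Rank Bound}

We use the rank measure of~\cite{LST}. Fix integers $h\ge1$, $d=2^h$ and $k\ge4d^2$. Define $b_1,\dots,b_d$ in turn: let $b_i=\lfloor k/\sqrt2\rfloor$ if $b_1+\dots+b_{i-1}\le0$, and $b_i=-k$ otherwise. All prefix sums then lie in $[-k,k]$. {\em Slot} $i$ is a set of complex variables, labelled by the binary strings of length $|b_i|$. It is {\em positive} or {\em negative} according to the sign of $b_i$. Let $x$ be the vector of all these variables.

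\begin{definition}[Relative Rank]
Let $F(x)$ be holomorphic near $0$, and let $\emptyset\ne S\subseteq[d]=\{1,\dots,d\}$. The {\em $S$-part} of $F$ consists of the Taylor terms that contain one variable from each slot in $S$ and no other variable. Their coefficients form a matrix $M_S(F)$. Its rows are indexed by the labels in the positive slots, and its columns by those in the negative slots. Put
\[
\rr_S(F)=\operatorname{rank}M_S(F)\big/\sqrt{\#\text{rows}\cdot\#\text{columns}}\ .
\]
\end{definition}
Relative rank is subadditive and at most $1$. A product of parts on disjoint sets of slots has a Kronecker product as its matrix, so relative ranks multiply.

Suppose that $S$ has $\alpha$ positive and $\beta$ negative slots. Since $|\alpha^2-2\beta^2|\ge1$, we have $|\alpha/\sqrt2-\beta|\ge1/(2|S|)$. Hence $|\sum_{i\in S}b_i|\ge k/(2|S|)-d\ge k/(4|S|)$. The shape of the matrix alone now gives
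\begin{equation}\label{eq:shape}
\rr_S(F)\le2^{-k/(8|S|)}.
\end{equation}

\begin{lemma}\label{lem:rank}
Let $\tau$ and $\mathcal B$ be as in Lemma~\ref{lem:disc}. Suppose that $\tau$ has at most $J$ integral signs, and that its function symbols are nested to depth at most $\Delta$. Let $x\mapsto u_x\in\mathcal H$ be affine, with value in $\mathcal B$ at $x=0$. Then for large $N$ and all $S$,
\[
\rr_S(\tau_N[u_x])\le C_d\,N^J\,2^{-k|S|^{3^{-\Delta}}/8},
\]
where $C_d$ depends only on $\tau$ and $d$.
\end{lemma}
\begin{proof}
We use induction on subformulas, with quadrature nodes substituted for their free variables. For $|S|=1$ the claim is~\eqref{eq:shape}, so let $|S|\ge2$. A variable is constant in $x$ and has rank $0$. An integral has become a sum of $N$ terms, which contributes a factor $N$.

For $g(\tau_1,\dots,\tau_p)$, expand $g$ at the values that its arguments take at $x=0$. The $S$-part is a linear combination of products, whose number is bounded in terms of $d$ and $p$. Each product belongs to a partition of $S$. For each block $B$ of the partition it has one factor, the $B$-part of some argument. The same holds for $u_x(\tau_1)$, except that the Taylor coefficients of $u_x$ are affine in $x$. So one singleton block may carry an arbitrary linear form.

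Consider one such product. If a block has size at least $|S|^{1/3}$, it is not a singleton. Apply the induction hypothesis to its factor with depth $\Delta-1$, and bound the other factors by $1$. Otherwise there are more than $|S|^{2/3}$ blocks, each of size less than $|S|^{1/3}$. By~\eqref{eq:shape}, the product then has relative rank at most $2^{-k|S|^{1/3}/8}$. Both bounds suffice.\qed
\end{proof}

\subsection{Encoding a Matrix of Full Rank}

Choose one label in each slot. Concatenate the labels of the positive slots in order, and likewise those of the negative slots. Let $T(x)$ be the sum of the monomials for which one of the two strings is a prefix of the other. Then $M_{[d]}(T)$ contains an identity matrix of the largest possible size. Any matrix in which this submatrix is invertible has relative rank at least $2^{-k/2}$.

\begin{lemma}\label{lem:enc}
There are $m\le2^{2kh}$ affine functions $a_1(x),\dots,a_m(x)$, bounded by $2^k$ on the unit polydisc, such that the recurrence
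\begin{equation}\label{eq:rec}
y_0=y_1=1,\qquad y_{j+1}=a_jy_j-y_{j-1}
\end{equation}
gives $M_{[d]}(y_{m+1})=2^{d-1}M_{[d]}(T)$.
\end{lemma}
\begin{proof}
Read the labels from left to right, and remember only the part of the longer string that is still unmatched. There are at most $2^k$ states after each slot. Thus $T=A_1\cdots A_d$, where $A_1$ is a row, $A_d$ is a column, and all dimensions are at most $2^k$. Each entry of $A_i$ is a sum of distinct variables of slot $i$.

We compute modulo all products of two variables from the same slot. This does not change $M_{[d]}$. Put
\[
Q(a)=\begin{pmatrix}a&-1\\1&0\end{pmatrix},\qquad
E(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix}=Q(a)\,Q(0)^3 .
\]
The transpose of $E(a)$ is $Q(0)E(-a)Q(0)^3$. If $F^2=G^2=0$, then
\begin{align*}
D(F,G)&:=E(F)\,E(G)^{\top}E(-F)\,E(-G)^{\top}=\operatorname{diag}(1+FG,\,1-FG),\\
E(2FG)&=D(F,G)\,E(1)\,D(-F,G)\,E(-1).
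\end{align*}
So $E(2FG)$ is a product of eight matrices $E(\pm F)$, $E(\pm G)$ and $24$ matrices $Q(0)$, $Q(\pm1)$.

Let $f$ be an entry of a product of $2^j$ consecutive matrices $A_i$. Then $f^2=0$. We claim that $E(\pm2^{2^j-1}f)$ is a product of at most $m_j=4(14\cdot2^k)^j$ matrices $Q(a)$, where each $a$ is $0$, $\pm1$, or an entry of some $\pm A_i$. This is clear for $j=0$. An entry of a product twice as long is a sum of at most $2^k$ products of two such entries. Since $E$ turns sums into products, $2^k(8m_j+24)\le m_{j+1}$ matrices suffice for it.

For $j=h$ we get $Q(a_m)\cdots Q(a_1)=E(2^{d-1}T)$ with $m\le m_h\le2^{2kh}$. Applying both sides to $(1,1)^\top$ gives $y_{m+1}=1+2^{d-1}T$ in the quotient ring.\qed
\end{proof}

\subsection{The Riccati Equation}

Recurrence~\eqref{eq:rec} is the equation $\ddot y=uy$ for an input made of large impulses. A formula need only be valid near $u_0$, so we have to extrapolate.

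\begin{lemma}\label{lem:extra}
Let $I\subseteq[0,1]$ be an interval of positive length, $z_*\in[0,1]$ and $n\ge1$. There are nodes $z_1,\dots,z_n\in I$ and weights with $\sum|\lambda_j|\le(n/|I|)^n$ such that every entire function $\Phi$ satisfies
\[
\Big|\Phi(z_*)-\sum_j\lambda_j\Phi(z_j)\Big|\le2\cdot4^{-n}\max_{|z|=5}|\Phi(z)| .
\]
\end{lemma}
\begin{proof}
Use Lagrange interpolation at nodes spaced $|I|/n$ apart. Each weight is at most $(n/|I|)^{n-1}$ in absolute value. By Hermite's formula the error is
\[
\frac1{2\pi i}\int_{|z|=5}\frac{\Phi(z)}{z-z_*}\prod_j\frac{z_*-z_j}{z-z_j}\,dz ,
\]
and each factor of the product is at most $1/4$ in absolute value.\qed
\end{proof}

Let $Y[u]=y(1)$, where $\ddot y=uy$, $y(0)=1$ and $\dot y(0)=0$. The Picard series shows that $Y$ is entire on $L^1[0,1]$, with $|Y[u]|\le e^{1+\|u\|_1}$. By Cauchy's estimate, $Y$ has Lipschitz constant at most $e^{2+R}$ on the ball $\|u\|_1\le R$.

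\begin{theorem}[Flows]\label{thm:riccati}
Let $u_0$ be a real polynomial, and let $\tau$ be a quadrature formula that is regular at $u_0$. Let $\mathcal U$ be the set of real polynomials in some neighbourhood of $u_0$ in $\mathcal H$.
\begin{enumerate}
\item If $\tau$ is closed, then $\tau[u]=Y[u]$ fails for some $u\in\mathcal U$.
\item If $\tau$ has one free variable $t$, then for some $u\in\mathcal U$ it is not a solution of $\dot v=u(t)-v^2$, $v(0)=0$, on $[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $v$ solves the Riccati equation, then $Y[u]=\exp\int_0^1v\,dt$. So Part 2 follows from Part 1.

Suppose that $\tau=Y$ on $\mathcal U$, and take $\mathcal B$ from Lemma~\ref{lem:disc} inside the given neighbourhood. By the identity theorem, $\tau=Y$ on the complex polynomials in $\mathcal B$. By continuity, the same holds for all entire functions in $\mathcal B$.

Take $a_1,\dots,a_m$ from Lemma~\ref{lem:enc}, and put $\varepsilon=2^{-2kd}$. We write $\mathrm{poly}$ for any quantity bounded by $2^{Ckh}$, where $C$ depends only on $\tau$, $u_0$, $\Omega$ and $\mathcal B$. Thus $m$, $2^k$ and $\log(1/\varepsilon)$ are $\mathrm{poly}$. We approximate $y_{m+1}(x)$ in four steps. Each step has error at most $\varepsilon$, uniformly for $x$ in the closed unit polydisc. No node or weight depends on $x$.

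\smallskip\noindent{\em Step 1: from impulses to pulses.}
Let $\theta=1/(m+1)$, and let $\psi$ be a probability density supported in $[-1,1]$. For $0<\omega\le1$ put
\begin{equation}\label{eq:pulse}
U_{\omega,x}(t)=\sum_{j=1}^m\frac{a_j(x)-2}{\theta}\cdot\frac{2}{\omega\theta}\,
\psi\Big(\frac{t-j\theta}{\omega\theta/2}\Big).
\end{equation}
The pulses do not overlap. Across an interval of length $\ell$ outside them, the transfer matrix of $(y,\dot y)$ is $E(\ell)$, and $\ell$ is affine in $\omega$. Across the $j$-th pulse it is $Z(1)$, where
\[
\frac{dZ}{ds}=\begin{pmatrix}0&\ \omega\theta/2\\ \psi(s)(a_j-2)/\theta&\ 0\end{pmatrix}Z,\qquad Z(-1)=\mathrm{Id}.
\]
Hence $\omega\mapsto Y[U_{\omega,x}]$ extends to an entire function. On $|\omega|\le5$ it is bounded by $e^{\mathrm{poly}}$, independently of $\psi$.

At $\omega=0$ the solution is piecewise linear, and its slope jumps by $y(j\theta)(a_j-2)/\theta$ at time $j\theta$. So the values $y(j\theta)$ obey~\eqref{eq:rec}, and the entire function takes the value $y_{m+1}(x)$ at $0$. Lemma~\ref{lem:extra} with $I=[1/2,1]$ now approximates $y_{m+1}(x)$ by
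\[
\sum_i\lambda_i\,Y[U_{\omega_i,x}],
\]
with $\mathrm{poly}$ terms and $\sum|\lambda_i|\le e^{\mathrm{poly}}$. The nodes and weights do not depend on $\psi$.

\smallskip\noindent{\em Step 2: entire inputs.}
Let $\gamma(s)=\sqrt{L/\pi}\,e^{-Ls^2}$, and take for $\psi$ its normalized restriction to $[-1,1]$. Then $\|\psi-\gamma\|_{L^1(\R)}\le2e^{-L}$. Let $W_{i,x}$ be~\eqref{eq:pulse} with $\omega=\omega_i$ and with $\gamma$ in place of $\psi$. All these inputs have $L^1$ norm $\mathrm{poly}$, independently of $L$. By the Lipschitz bound on $Y$, some $L=\mathrm{poly}$ lets us replace $U_{\omega_i,x}$ by $W_{i,x}$ in the sum. The function $W_{i,x}$ is entire in $t$ and affine in $x$. As $\Omega$ is bounded, its norm in $\mathcal H$ is at most $e^{\mathrm{poly}}$.

\smallskip\noindent{\em Step 3: inputs near $u_0$.}
The function $z\mapsto Y[u_0+z(W_{i,x}-u_0)]$ is entire. By the $L^1$ bound, it is at most $e^{\mathrm{poly}}$ in absolute value on $|z|\le5$. For some $\eta=e^{-\mathrm{poly}}$, its input lies in $\mathcal B$ for all $z\in[0,\eta]$. Apply Lemma~\ref{lem:extra} with $I=[0,\eta]$ and $z_*=1$. The approximation becomes
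\[
\sum_\nu c_\nu\,Y[u_{\nu,x}],
\]
again with $\mathrm{poly}$ terms and $\sum|c_\nu|\le e^{\mathrm{poly}}$. Each $u_{\nu,x}$ is entire, lies in $\mathcal B$, and is affine in $x$.

\smallskip\noindent{\em Step 4: discretization.}
On these inputs $Y=\tau$. By Lemma~\ref{lem:disc}, we may replace $\tau$ by $\tau_N$ for some $N=\mathrm{poly}$. The resulting function $F(x)=\sum_\nu c_\nu\tau_N[u_{\nu,x}]$ satisfies $|F-y_{m+1}|\le4\varepsilon$ on the unit polydisc.

\smallskip
By Cauchy's estimate, the entries of $M_{[d]}(F)$ are within $4\varepsilon$ of those of $2^{d-1}M_{[d]}(T)$. The identity submatrix of $M_{[d]}(T)$ has size at most $2^{kd}$, and $4\varepsilon\,2^{kd}<1$. So the corresponding submatrix of $M_{[d]}(F)$ is invertible. With Lemma~\ref{lem:rank} we obtain
\[
2^{-k/2}\le\rr_{[d]}(F)\le C_d\,2^{Ckh}\,2^{-k\,d^{3^{-\Delta}}/8}.
\]
Here $C$ is independent of $k$ and $h$, and $C_d$ is independent of $k$. Letting $k\to\infty$ gives $2^{h3^{-\Delta}}\le8Ch+4$ for every $h$. This is false for large $h$.\qed
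\end{proof}

\section{Examples}\label{sec:ex}

Section~\ref{sec:dec} lets us carry out lacunary constructions inside the language of terms. Let $g$ be an increasing computable function with $g(n)\ge2^{2^n}$. Run a machine that writes the iterates $g^{(2i)}(1)$ in unary for $i=1,2,\dots$, and let $T_i$ be the time at which it finishes the $i$-th. The set $S$ of the numbers $n_i=2^{T_i}$ is decidable in linear time. Since $n_i\ge g^{(2i)}(1)$, infinitely many $i$ satisfy $n_{i+1}\ge g(n_i)$. Call these $i$ {\em good}.

\paragraph{Precision for a Fixed Automaton.}
By Theorem~\ref{thm:values}, the Liouville number $\alpha=1-\sum_i2^{-n_i}$ is a closed pure term. Consider the automaton with one mode, flow $x_t=x_0+\alpha t$, initial state $0$ and time bound $1$. Let the unsafe region be $x\ge1-\sum_{j\le i}2^{-n_j}$. The threshold has $n_i$ bits and the automaton is safe. For good $i$ it is nevertheless $\delta$-unsafe whenever $\delta\ge2^{1-g(n_i)}$. So the precision that forces the answer {\sf safe} can exceed any prescribed computable bound, for a fixed automaton that depends on the bound.

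\paragraph{Guard Crossings.}
The array $[n\in S]\,\st(n,i)\,n^i$ has finite cost. By Lemma~\ref{lem:damp}, for some $p$ the entire function
\[
f(t)=\sum_{n\in S}2^{-p(n)}\binom{nt}{n}
\]
is a pure regular term on $[0,1]$. Let $P_i$ be its $i$-th partial sum, a polynomial of degree $n_i$. All later summands vanish at $t=l/n_{i+1}$ for $0\le l<n_{i+1}$. If $f$ were a polynomial, it would therefore equal $P_i$ for all large $i$, which is impossible. So for good $i$ the trajectory $x=f(t)$ meets the guard $x=P_i(t)$, of degree $n_i$, in at least $g(n_i)$ isolated points.

These points are rational. For large good $i$ their height is at most $H=n_{i+1}^{2n_i}$, and their number is at least $2^{\sqrt{\log_2H}}$. Series with such behaviour are known~\cite{GKP,Pila}. What is new is that they are finite integration terms. Thus the polylogarithmic bound on rational points for restricted Pfaffian functions~\cite{BNZ} fails for these terms. Also, no sharply o-minimal structure~\cite{BN} defines $f$, since its axioms give a polynomial bound on the number of crossings.

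\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:riccati} concerns one formula for an open set of inputs. It does not exclude an integral representation for a particular equation, and such representations exist for the equations of Airy and Bessel. It does not cover improper or singular integrals, for which Lemma~\ref{lem:disc} can fail. It also concerns exact formulas. For a fixed $\delta$ and a small ball of inputs, a finite Picard iterate approximates $Y$ within $\delta$.

Theorem~\ref{thm:tc} concerns a fixed term and no real quantifiers. We have not determined whether bounded quantifiers enlarge the class of languages. Nor do we have an exact description of the values of closed pure regular terms. They include the numbers with linear-time digits, and by Lemma~\ref{lem:eval} all of them can be approximated to $N$ bits in $\TC$.

\section{Conclusion}\label{sec:conc}

Regular integration terms, read to polynomially many bits, have exactly the deciding power of uniform threshold circuits of constant depth. They can list the primes in the digits of a single constant. But no regular formula, even with arbitrary holomorphic functions, describes a ball with quadratic drag under an arbitrary force. A language for $\delta$-complete analysis that is to describe such flows exactly needs more than regular integrals.

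\section*{Appendix}
\paragraph{Proof of Lemma~\ref{lem:eval}.}
Iterated addition, iterated multiplication and division of integers are in $\TC$~\cite{HAB}. By Kronecker substitution, so is iterated multiplication of polynomials in a fixed number of variables. We store a rational polynomial as a dense list of integer coefficients with a common denominator.

Let $\sigma$ be a subterm of $\tau$. We show by induction that some $\TC$ function maps $(w,1^N)$ to a rational polynomial that is within $2^{-N}$ of $\sigma[w]$ on the unit cube of its free variables. Each step composes a fixed number of $\TC$ functions.

Variables and constants are immediate. Sums and products need only $O(1)$ further bits, since all subterms are uniformly bounded. For an integral, integrate the polynomial term by term. This does not increase the error.

For $1/\sigma$, let $P$ approximate $\sigma$ to $N+O(1)$ bits. By regularity there are fixed rationals $\epsilon$ and $C$ with $0<\epsilon\le|P|\le C$ on the cube, and $1/P$ is within $2^{-N-1}$ of $1/\sigma$. The series
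\[
\frac1P=\frac{P}{C^2}\sum_{j\ge0}\Big(1-\frac{P^2}{C^2}\Big)^j
\]
converges at a fixed geometric rate, so $O(N)$ terms suffice. This proves the claim for pure terms, and in particular for $\pi$.

For $u(\sigma)$, let $P$ be within $2^{-N-2}$ of $2\pi\sigma$. Since $\sum_jj2^{-j}=2$, the sum $\sum_j(2w_j-1)2^{-j}\cos(jP)$ is within $2^{-N-1}$ of $u_w(\sigma)$. The arguments $jP$ are $O(|w|)$. So replacing the cosine by its Taylor polynomial of degree $O(N+|w|)$ adds an error of at most $2^{-N-1}$.\qed

\end{document}
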